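# The exact cost of smooth divided differences for a two-step Steffensen's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step Steffensen's method is derivative free only if its divided differences are computed from values of the operator. We study linear formulas in $\mathbb R^N$, $N\ge2$, that commute with translations and dilations and whose nodes and weights are real analytic for $x\ne y$. For a fixed step parameter, the iteration function is $C^\infty$ at the simple zeros of all polynomial systems if and only if the divided differences of polynomials extend smoothly to $x=y$. We prove that the least number of nodes of such a smooth formula, not counting the midpoint, is exactly $2N+2$. For symmetric formulas it is exactly $4N-2$. These numbers are about twice those of the componentwise formulas, which break down on hyperplanes. For $N\ge3$, both lower bounds also hold for linear rules with arbitrary case distinctions, provided that the distances between nodes are comparable to $\|x-y\|$ and the weights are $O(1/\|x-y\|)$.

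*Keywords:* Steffensen's method; Divided differences; Discrete gradients; Lower bounds

## 1. Introduction

Consider a nonlinear system

$$F(x)=0,\qquad F:\mathbb R^N\to\mathbb R^N,\quad N\ge2. \tag{1}$$

Steffensen's type methods replace the Jacobian by a divided difference, that is, a matrix such that

$$[x,y;F](x-y)=F(x)-F(y). \tag{2}$$

Amat and Busquier [1] proposed the third order method

$$\begin{aligned}\Gamma_n&=[x_n-\alpha_nF(x_n),\,x_n+\alpha_nF(x_n);F],\\ y_{n+1}&=x_n-\Gamma_n^{-1}F(x_n),\\ x_{n+1}&=y_{n+1}-\Gamma_n^{-1}F(y_{n+1}),\end{aligned}\tag{3}$$

and studied it under the condition

$$\|[x,y;F]-[x',y';F]\|\le\omega(\|x-x'\|,\|y-y'\|). \tag{4}$$

They define order through the derivatives of the iteration function $\Phi:x_n\mapsto x_{n+1}$. To control rounding errors, they keep the norm of $\alpha_nF(x_n)$ well above the machine precision. They do not specify how $\Gamma_n$ is computed.

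The usual choice is the componentwise formula, which uses $N+1$ values of $F$. Its symmetric version, studied by Grau-Sánchez, Noguera and Amat [5], uses $2N$. Both are smooth in $(x,y)$ when $F$ is smooth. However, both divide by the components of $x-y$, so they need derivatives when a component vanishes, and a safeguard on the norm does not prevent this. It happens at the starting point $(1,0)$ of the last example of [1], where the residual is $(2,0)$. It also happens at every step after the first when one equation of (1) is affine.

The same difficulty appears in geometric integration, where divided differences of scalar functions are called discrete gradients. The componentwise formula is that of Itoh and Abe [6]. Gonzalez's formula [4] divides only by $\|x-y\|^2$, but Eidnes [3, Section 2.1] points out that it is in general not twice differentiable, which excludes it from his higher order schemes. The recent derivative free schemes of Myhr and Eidnes [9] are built on the Itoh–Abe formulas.

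We determine the cost of a formula that is smooth and uses only function values for every $x\neq y$. The table counts nodes other than the midpoint, which (3) evaluates anyway.

| Formula | General | Symmetric |
|---|---|---|
| Componentwise: smooth, needs derivatives on hyperplanes | $N+1$ | $2N$ |
| Corrected differences: Lipschitz, values only | $N+2$ | $2N+2$ |
| **Smooth, values only: exact minimum** | $\mathbf{2N+2}$ | $\mathbf{4N-2}$ |

The last row refers to the linear, analytic formulas of Definition 1. We know of no earlier finite formula with both properties, and of no earlier lower bound based on smoothness. The second row already gives order three, so the factor two is the price of a smooth $\Phi$.

Our lower bound shows that the nodes are branches of an algebraic function, all of them real. Their behaviour under $x\leftrightarrow y$ corresponds to the decomposition into spheres and projective spaces of Kummer and Shamovich [8, Corollary 2.20]. A related count of linear sections, for del Pezzo surfaces, is in [7, Corollary 3.6]. We do not use these results.

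Section 2 defines the formulas and relates their smoothness to that of $\Phi$. The optimal formulas are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 treats rules with case distinctions, and Section 6 contains an example.

## 2. Preliminary analysis

The norm is Euclidean, and a *form* is a homogeneous polynomial. We write

$$c=\tfrac12(x+y),\qquad u=\tfrac12(x-y).$$

**Definition 1.** An *$m$-point formula* is an expression

$$[x,y;F]=\sum_{i=0}^mF(c+z_i(u))\,w_i(u)^T,\qquad x\ne y, \tag{5}$$

with the following properties:

1. The nodes $z_i$ and the weights $w_i$ are real analytic maps from $\mathbb R^N\setminus\{0\}$ to $\mathbb R^N$, positively homogeneous of degrees $1$ and $-1$ respectively. Moreover, $z_0=0$, $z_1=u$ and $z_2=-u$.
2. Equation (2) holds for every $F$, and $[x,y;F]=F'$ for affine $F$.

The formula is *symmetric* if $[x,y;F]=[y,x;F]$ for every $F$. It is *smooth* if $[x,y;F]$ extends to a $C^\infty$ function of $(x,y)\in\mathbb R^{2N}$ for every polynomial $F$.

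Errors of size $\varepsilon$ in the values of $F$ change (5) by $O(\varepsilon/\|x-y\|)$. This is the quantity that the safeguard of [1] controls.

After merging identical nodes and deleting null terms, we may assume that the functions $z_i$ are different and that $w_i\not\equiv0$ for $i\ge1$. Then (2) becomes

$$u\cdot w_1=\tfrac12,\qquad u\cdot w_2=-\tfrac12,\qquad u\cdot w_i=0\quad(i\ne1,2). \tag{6}$$

Any matrix $D$ can be made to satisfy (2) by the rank one correction used in [2,4]:

$$[x,y;F]=D+\frac{\big(F(x)-F(y)-2Du\big)u^T}{2\|u\|^2}. \tag{7}$$

Forward and central difference Jacobians at $c$, with step $\|x-y\|$, give in this way the second row of the table.

**Proposition 1.** *Let $F'$ be Lipschitz and put $[x,x;F]=F'(x)$. Then every formula satisfies (4) with $\omega(s,t)=C(s+t)$ for some $C$. For $\alpha_n\in(0,1]$, method (3) converges locally to each simple zero $x^*$ with order at least three.*

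**Proof.** Exactness on affine maps gives

$$[x,y;F]-F'(c)=\sum_i\Big(\int_0^1\big(F'(c+\theta z_i)-F'(c)\big)\,d\theta\Big)z_iw_i^T.$$

Each integral is Lipschitz in $(c,u)$ and is $O(\|u\|)$. Each $z_iw_i^T$ is bounded, with derivative $O(1/\|u\|)$. Hence the products are Lipschitz. The order follows from (4) and the identity

$$v-\Gamma_n^{-1}F(v)-x^*=\Gamma_n^{-1}\big(\Gamma_n-[v,x^*;F]\big)(v-x^*),$$

applied to $v=x_n$ and $v=y_{n+1}$. □

For a scalar polynomial $P$, define the *moment*

$$M_P(u)=\sum_iP(z_i(u))\,w_i(u).$$

**Proposition 2.** *Fix $\alpha_n=\alpha\in(0,1]$. For a formula (5), the following are equivalent:*

(a) *The formula is smooth.*

(b) *For every form $P$ of degree $k\geq1$, the components of $M_P$ are forms of degree $k-1$.*

(c) *For every polynomial $F$ and every simple zero $x^*$, the map $\Phi$, with $\Phi(x^*)=x^*$, is $C^\infty$ near $x^*$.*

**Proof.** A positively homogeneous function that is smooth at the origin is a form, so (a) implies (b). Expanding $F(c+z)$ in powers of $z$ gives the converse. Also, (a) implies (c), because $\Gamma_n$ is then a smooth function of $x_n$ with value $F'(x^*)$ at $x^*$.

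Assume (c). Take $F(x)=x+P(x)b$, where $P$ is a nonzero form of degree $k\ge2$ and $b\in\mathbb R^N$. Then $\Gamma_n=I+bg^T$, where $g^T$ is the divided difference of $P$ at the same two points. For every $v$,

$$v-\Gamma_n^{-1}F(v)=\frac{g\cdot v-P(v)}{1+g\cdot b}\,b. \tag{8}$$

Let $x_n=\varepsilon x$ with $x\ne0$ and $\varepsilon\downarrow0$. We have $g=\varepsilon^{k-1}(g_P(x)+o(1))$, where

$$g_P(x)=\sum_iP\big(x+z_i(-\alpha x)\big)\,w_i(-\alpha x).$$

By (2), $g_P(x)\cdot x-P(x)=\kappa P(x)$, with

$$\kappa=\frac{(1+\alpha)^k-(1-\alpha)^k}{2\alpha}-1>0.$$

Applying (8) twice, and using $k^2>2k-1$, we obtain

$$\Phi(\varepsilon x)=\varepsilon^{2k-1}\kappa P(x)\,(g_P(x)\cdot b)\,b+o(\varepsilon^{2k-1}).$$

Thus $Pg_P$ is polynomial for every form $P$ of degree $k$.

Choose a form $Q$ of degree $k$ coprime to $P$. By polarization, $Pg_Q+Qg_P$ is polynomial. Multiplying by $Q$, we see that $Q^2g_P$ is polynomial. Since $P$ and $Q^2$ are coprime, $g_P$ is polynomial.

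Finally, $g_P(x)-M_P(-\alpha x)$ is a combination of moments of lower degree with polynomial coefficients. The moments of degree at most one are constant, so (b) follows by induction on $k$. □

## 3. An existence theorem

We use Whitney's theorem [10]: a $C^\infty$ function of $(v,t)$ that is even in $t$ is a $C^\infty$ function of $(v,t^2)$.

**Theorem 1.** *For every $N\ge2$ there are a smooth $(2N+2)$-point formula and a smooth symmetric $(4N-2)$-point formula. For both, $[x,y;F]$ extends to a $C^\infty$ function whenever $F$ is $C^\infty$. The second one gives $[x,y;F]=F'(c)$ for quadratic $F$.*

**Proof.** Let $F$ be $C^\infty$. Suppose that $D(c,u,t)$ is a $C^\infty$ matrix function on $\mathbb R^{2N+1}$ such that

$$2D(c,u,0)\,u=F(x)-F(y). \tag{9}$$

By Whitney's theorem,

$$\bar D:=\tfrac12\big(D(c,u,t)+D(c,u,-t)\big)=D(c,u,0)+t^2E(c,u,t^2)$$

with $E$ smooth. Take $t=4\|u\|$ and apply the correction (7) to $\bar D$. The result is

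$$[x,y;F]=D(c,u,0)+16\,E(c,u,16\|u\|^2)\big(\|u\|^2I-uu^T\big), \tag{10}$$

which is smooth. It remains to choose $D$ so that, at $t=\pm4\|u\|$, it involves only a few values of $f(z)=F(c+z)$.

*First formula.* For $0\le j\le N$, let

$$p_j(t)=(t-u_1,\dots,t-u_j,\,u_{j+1},\dots,u_N),$$

where $u_j$ are the coordinates of $u$. Define

$$De_j=\frac{f(p_{j-1})-f(p_j)}{2u_j-t},\qquad 1\le j\le N. \tag{11}$$

This is the mean of $\partial_jf$ on the segment from $p_j$ to $p_{j-1}$, so it is smooth in $(c,u,t)$. At $t=0$, the sum $\sum_j2u_jDe_j$ telescopes and gives (9). At $t=\pm4\|u\|$, the denominators have modulus at least $2\|u\|$. The nodes are $\pm u$ and the $2N$ points $p_j(\pm4\|u\|)$, $j\ge1$.

*Second formula.* Let $f^-(z)=\frac12(f(z)-f(-z))$. For $0\le j\le N-2$, let

$$q_j(t)=(t,\dots,t,\,u_{j+1},\dots,u_N),$$

and define

$$De_j=\frac{f^-(q_{j-1})-f^-(q_j)}{u_j-t},\qquad 1\le j\le N-2. \tag{12}$$

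These columns are smooth, as before. For the last two, put $\varphi(a,b)=f^-(0,\dots,0,a,b)$ and

$$Q_1=\frac{\varphi(a,b)-\varphi(-a,b)}{2a},\qquad Q_2=\frac{\varphi(a,b)-\varphi(a,-b)}{2b}.$$

Since $\varphi$ is odd, $Q_1$ and $Q_2$ are even in each of $a$ and $b$, and $aQ_1+bQ_2=\varphi(a,b)$. By Whitney's theorem they are smooth functions of $(c,a^2,b^2)$. We take

$$De_{N-1}=Q_1,\quad De_N=Q_2,\qquad\text{with } a^2=u_{N-1}^2+t^2,\quad b^2=u_N^2+t^2. \tag{13}$$

At $t=0$, the last two columns contribute $f^-(q_{N-2})$ to $Du$, and the others contribute $f^-(u)-f^-(q_{N-2})$. Hence (9) holds.

At $t=\pm4\|u\|$, no denominator vanishes. The nodes are $\pm u$, the $4(N-2)$ points $\pm q_j(\pm4\|u\|)$ with $j\ge1$, and the four points $(0,\dots,0,\pm a,\pm b)$. Their number is $4N-2$. The formula is symmetric because $D(c,-u,-t)=D(c,u,t)$. For quadratic $F$ we have $f^-(z)=F'(c)z$, so $D=F'(c)$ and the correction vanishes.

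In both cases, the nodes and weights are analytic and homogeneous for $u\ne0$, and the formula is exact on affine maps. □

## 4. A lower bound theorem

**Theorem 2.** *Let $N\ge2$. Every smooth $m$-point formula has $m\ge2N+2$. Every smooth symmetric $m$-point formula has $m\ge4N-2$.*

We first show that the nodes are algebraic. We then group them into conjugacy classes and show that $u$ is joined to $-u$ by a chain of classes. Finally, we bound the number of dimensions that each class contributes to the chain.

The first lemma is stated for measures, since it will be used again in Section 5. Its divisibility argument is that of Fatou's classical lemma on rational power series.

**Lemma 1.** *For $u\in\mathbb R^N\setminus\{0\}$, let $\mu_u$ be a finitely supported $\mathbb R^N$-valued measure on $\mathbb R^N$, with set of nonzero atoms $A(u)$. Assume that $d=\max_u|A(u)|$ is finite and positive. Assume also that the components of $\int P\,d\mu_u$ are forms of degree $k-1$ in $u$ for every form $P$ of degree $k\ge1$.*

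*Then $G=\{u:|A(u)|=d\}$ is dense. Moreover, there is a polynomial $\chi(\tau,\ell,u)$, homogeneous of degree $d$ in $(\tau,u)$, such that*

$$\chi(\tau,\ell,u)=\prod_{z\in A(u)}(\tau-\ell\cdot z),\qquad u\in G,\ \ell\in\mathbb R^N,\ \tau\in\mathbb R. \tag{14}$$

**Proof.** For $a\in\mathbb R^N$ and integers $r\ge0$, consider the Hankel determinants

$$H_r=\det\Big(\int(\ell\cdot z)^{j+k+1}(\tau-\ell\cdot z)^r\,d(a\cdot\mu_u)\Big)_{0\le j,k<d}.$$

They are polynomials in $(\tau,\ell,a,u)$, homogeneous of degree $d(d-1)+rd$ in $(\tau,u)$. They vanish for $u\notin G$. For $u\in G$, write $w_z=\mu_u(\{z\})$. The Vandermonde factorization gives

$$H_0=\prod_{z\in A(u)}(a\cdot w_z)(\ell\cdot z)\prod_{\{z,z'\}\subset A(u)}\big(\ell\cdot(z-z')\big)^2,\qquad H_r=H_0\prod_{z\in A(u)}(\tau-\ell\cdot z)^r.$$

So $H_0$ is a nonzero polynomial, of total degree $2d^2$, and $G$ is dense. Furthermore, $H_1^r=H_rH_0^{r-1}$ for $r\ge1$.

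Take $r=2d^2+1$. If an irreducible polynomial has multiplicities $\nu_0$ and $\nu_1$ in $H_0$ and $H_1$, then $\nu_1\ge\nu_0-\nu_0/r>\nu_0-1$. Hence $H_0$ divides $H_1$.

For each $u\in G$, the polynomial $H_0$ is nonzero in $(\ell,a)$. Therefore the quotient $\chi=H_1/H_0$ satisfies (14). By density it does not depend on $a$. □

Now fix a smooth formula. For $u$ in a dense set, the nodes are different and $w_1,\dots,w_m$ are nonzero. By Proposition 2, Lemma 1 and continuity,

$$\prod_{i=0}^m(\tau-\ell\cdot z_i(u)) \tag{15}$$

is a polynomial in $(\tau,\ell,u)$.

The real analytic functions on the connected set $\mathbb R^N\setminus\{0\}$ form an integral domain. In its field of fractions, the coordinates of the $z_i$ generate a splitting field over $\mathbb R(u)$, and they are integral over $\mathbb R[u]$. The Galois group permutes the linear factors of (15), and hence the nodes. We call its orbits in $\{0,\dots,m\}$ *classes*. In particular, $\{0\}$, $\{1\}$ and $\{2\}$ are classes.

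An invariant polynomial expression in the nodes is rational and integral over $\mathbb R[u]$, so it is a polynomial. Thus, for disjoint unions of classes $I$ and $J$,

$$\chi_I=\prod_{i\in I}(\tau-\ell\cdot z_i),\qquad \Delta_{IJ}=\prod_{i\in I,\,j\in J}\ell\cdot(z_i-z_j)$$

are nonzero polynomials, homogeneous in $(\tau,u)$ and in $u$ respectively.

Since $\chi_I(-\tau,\ell,-u)=(-1)^{|I|}\chi_I(\tau,\ell,u)$, unique factorization gives a permutation $\sigma$, preserving each class, such that

$$z_i(-u)=-z_{\sigma i}(u). \tag{16}$$

Applying (16) twice shows that $\sigma$ is an involution.

If the formula is symmetric, then (15) is also even in $u$. Together with (16), this gives a second involution $\iota$ with $z_{\iota i}=-z_i$. It commutes with $\sigma$, maps classes to classes, exchanges $1$ and $2$, and fixes only $0$.

For a class $I$, define the subspace

$$L_I=\{\ell\in\mathbb R^N:\ \ell\cdot z_i(u)\text{ is linear in }u\text{ for all }i\in I\}.$$

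For $\ell\in L_I$, these linear functions are conjugate, so they coincide. We denote their common value by $\lambda_I^\ell$. Two different classes $I,J$ are called *adjacent* if $\Delta_{IJ}$ is divisible by a real irreducible form $p(u)$ of degree at least two.

**Lemma 2.** (a) *If $I$ and $J$ are adjacent and $\ell\in L_I\cap L_J$, then $\lambda_I^\ell=\lambda_J^\ell$.*

(b) *The classes $\{1\}$ and $\{2\}$ are joined by a chain of adjacent classes.*

**Proof.** In (a), $p$ divides $(\lambda_I^\ell-\lambda_J^\ell)^{|I||J|}$. Since $p$ is irreducible and not linear, the difference is zero.

For (b), let $I$ be the union of the classes that can be reached from $\{1\}$, and let $J$ be its complement. Suppose that $2\in J$, and put $W=\sum_{i\in I}w_i$. By (6), $u\cdot W=\frac12$. As $W$ is homogeneous of degree $-1$, one of its components is not a polynomial.

Fix $\ell$. The resultant identity gives $A,B\in\mathbb R[u][\tau]$, with $\deg_\tau B<|I|$, such that

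$$A\chi_I+B\chi_J=\Delta_{IJ}.$$

At $\tau=\ell\cdot z_i$, the polynomial $B\chi_J$ equals $\Delta_{IJ}$ if $i\in I$ and vanishes if $i\in J$. Hence

$$\Delta_{IJ}\,W=\sum_{i=0}^m(B\chi_J)(\ell\cdot z_i)\,w_i .$$

The right side is a combination of moments with polynomial coefficients, so it is polynomial in $u$. Thus $W$ is rational.

Let $p(u)$ be an irreducible factor of the reduced denominator of a nonpolynomial component of $W$. It divides $\Delta_{IJ}(\ell,\cdot)$ for every $\ell$, so it divides $\Delta_{IJ}$ in $\mathbb R[\ell,u]$. Therefore $p$ is a form, and it divides $\Delta_{I'J'}$ for some classes $I'\subset I$ and $J'\subset J$.

The form $p$ is not linear, since otherwise $W$ would be unbounded near a nonzero point of the hyperplane $p=0$. So $I'$ and $J'$ are adjacent, contrary to the definition of $I$. □

**Lemma 3.** (a) *For every class, $\operatorname{codim}L_I\le\lfloor|I|/2\rfloor$.*

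(b) *If the formula is symmetric and $\iota I=I\neq\{0\}$, then $\operatorname{codim}L_I\le|I|/4+1$.*

**Proof.** Fix a unit vector $e$ and write $t_i=\ell\cdot z_i$.

(a) Impose on $\ell$ the conditions

$$t_i(e)=t_{\sigma i}(e),\qquad i\in I. \tag{17}$$

There is one linear condition for each transposition of $\sigma$ in $I$. We show that they imply $\ell\in L_I$.

Put $\beta_i=t_i(e)$. By (16) and (17), $t_i(-e)=-\beta_i$. Take $v\perp e$ with $v\ne0$, and let $g_i(s)=t_i(v+se)$. These functions are analytic on $\mathbb R$. By homogeneity, $g_i(s)/s\to\beta_i$ both as $s\to+\infty$ and as $s\to-\infty$.

Suppose that some $g_j$ has a tangent line $\beta s+\gamma$ whose slope is not among the $\beta_i$. Then

$$\chi_I(\beta s+\gamma,\ell,v+se)=\prod_{i\in I}\big(\beta s+\gamma-g_i(s)\big)$$

is a nonzero polynomial in $s$ of degree at most $|I|$. Every factor changes sign, and the $j$th factor has a multiple zero. This gives more than $|I|$ zeros counted with multiplicity, which is impossible.

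So each $g_j'$ takes only finitely many values and is constant. That is,

$$t_j(v+se)=t_j(v)+\beta_js.$$

In particular, $t_j(v)=(t_j(e+\varepsilon v)-t_j(e))/\varepsilon$ for $\varepsilon>0$. Letting $\varepsilon\to0$ gives $t_j(v)=t_j'(e)v$, which is linear in $v$. Hence $t_j$ is linear.

(b) Under $\sigma$ and $\iota$, the class $I$ splits into:

- $n_1$ pairs on which $\sigma$ is the identity, whose nodes are odd in $u$;
- $n_2$ pairs on which $\sigma=\iota$, whose nodes are even in $u$;
- $n_4$ orbits of four indices.

Thus $|I|=2n_1+2n_2+4n_4$. On an orbit of four indices, (17) is a single condition. If $n_2=0$, the proof of (a) gives $\operatorname{codim}L_I\le n_4$, and we are done.

Let $n_2\ge1$ and $h=\lfloor n_2/2\rfloor+1\le n_2$. Impose (17) on the orbits of four indices, and impose $t_i(e)=0$ on $h$ of the even pairs. These are $n_4+h\le|I|/4+1$ conditions.

Consider the form $T=\prod_{i\in I}t_i$, of degree $|I|$, on a circle $e\cos\theta+v\sin\theta$, where $v\perp e$ is a unit vector. If $T$ does not vanish identically there, it has at most $|I|$ zeros in $[0,\pi)$, counted with multiplicity.

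For $i$ in an odd pair or in an orbit of four indices, $t_i$ takes opposite values at $\theta=0$ and $\theta=\pi$. So it has a zero in $[0,\pi)$. For $i$ in a chosen even pair, $t_i$ is analytic, is $\pi$-periodic and vanishes at $0$. So it has at least two zeros in $[0,\pi)$, counted with multiplicity. The total is at least

$$2n_1+4n_4+4h>|I|.$$

Hence $T$ vanishes on all these circles, and $T\equiv0$. Some $t_i$ is then identically zero, and by conjugation so are all $t_i$ with $i\in I$. Thus $\ell\in L_I$. □

**Proof of Theorem 2.** By Lemma 2(b), there is a chain $\{1\}=I_0,I_1,\dots,I_k=\{2\}$ of different, successively adjacent classes. If $\ell$ belongs to every $L_{I_j}$, then Lemma 2(a) gives $\ell\cdot u\equiv-\ell\cdot u$, so $\ell=0$. By Lemma 3(a), classes with one element impose no condition, and

$$N\le\sum_{j=0}^k\operatorname{codim}L_{I_j}\le\frac{m-2}{2}.$$

Now let the formula be symmetric. Let $j$ be the first index such that $\iota I_j=I_j$, or $j=k$ if there is none. If $\ell\in L_{I_0}\cap\dots\cap L_{I_j}$, then $\lambda^\ell_{I_j}=\ell\cdot u$. In either case we also have $\lambda^\ell_{I_j}=-\ell\cdot u$. So this intersection is again $\{0\}$.

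The classes $I_1,\dots,I_{j-1}$ and their images under $\iota$ split into disjoint pairs $\{I,\iota I\}$, none containing the indices $0$, $1$ or $2$. Each pair contains $2|I|$ indices. Since $L_{\iota I}=L_I$, it imposes at most $|I|/2$ conditions.

The class $I_j$ is disjoint from these pairs. It imposes no condition if it is $\{0\}$ or $\{2\}$. Otherwise it imposes at most $|I_j|/4+1$, by Lemma 3(b). Therefore

$$N\le\frac{m-2}{4}+1.\qquad\square$$

**Remark.** The proof uses only moments of degree at most $2m(m+1)$. So Theorem 2 remains true if $C^\infty$ is replaced by $C^{2m(m+1)}$ in the definition of a smooth formula.

An iteration of (3) evaluates $F$ at the $m$ nodes, at $x_n$ and at $y_{n+1}$. Proposition 2 and Theorems 1 and 2 therefore give the following result.

**Corollary.** *Let $N\ge2$, fix $\alpha_n=\alpha\in(0,1]$, and compute $\Gamma_n$ by a formula (5). The least number of evaluations per iteration for which $\Phi$ can be $C^\infty$ near the simple zeros of all polynomial systems is $2N+4$. With a symmetric formula it is $4N$.*

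## 5. Rules with case distinctions

A program may choose its nodes by pivoting or by other tests on $x$ and $y$. We now drop the analyticity, continuity and invariance of the nodes and weights. We require instead that the nodes stay apart.

**Definition 2.** A *stable $m$-point rule* assigns to each pair $x\ne y$ a set $Z\ni0$ of at most $m+1$ points, and vectors $w_z$, such that

$$[x,y;F]=\sum_{z\in Z}F(c+z)\,w_z^T$$

satisfies (2) for every $F$ and equals $F'$ for affine $F$. In addition, there is a constant $K$, independent of the pair, such that

$$\frac{\|u\|}K\le\|z-z'\|\le K\|u\|\quad(z\ne z'\text{ in }Z),\qquad\|w_z\|\le\frac K{\|u\|}. \tag{18}$$

Smooth and symmetric rules are defined as before.

**Theorem 3.** *Let $N\ge3$. The least $m$ for which a smooth stable $m$-point rule exists is $2N+2$. For symmetric rules it lies between $4N-2$ and $4N+2$.*

**Proof.** Given a smooth stable rule, we construct a smooth formula with no more nodes, which is symmetric if the rule is.

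Let $P$ be a form of degree $k\ge1$. The function $u\mapsto[u,-u;P]$ is smooth, and it is $O(\|u\|^{k-1})$ by (18). By Taylor's theorem,

$$M_P(u)^T:=\lim_{\varepsilon\downarrow0}\varepsilon^{1-k}[\varepsilon u,-\varepsilon u;P]$$

exists, and its components are forms of degree $k-1$.

Fix $u\ne0$ and consider the rule at the pair $(\varepsilon u,-\varepsilon u)$. By (18), the rescaled nodes $z/\varepsilon$ and weights $\varepsilon w_z$ converge along a subsequence. They define a finitely supported measure $\mu_u$ with total mass zero and moments $M_P(u)$, and these moments determine it. It has at most $m$ nonzero atoms. These atoms, together with $0$, satisfy the distance bounds in (18). Passing to the limit in (2) gives

$$u\cdot\mu_u=\tfrac12(\delta_u-\delta_{-u}).$$

If the rule is symmetric, then $\mu_{-u}=\mu_u$.

Apply Lemma 1, and approximate any $u\neq0$ by points of $G$. By (18), $\chi(\cdot,\cdot,u)$ factors as in (14) over a set $\bar A(u)$ of $d\le m$ different nonzero points, which satisfy the same distance bounds. The factorization is unique, so $\bar A(u)$ depends continuously on $u$, and $\bar A(\varepsilon u)=\varepsilon\bar A(u)$ for $\varepsilon>0$.

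These sets form a covering of $\mathbb R^N\setminus\{0\}$, which is simply connected because $N\ge3$. Hence

$$\bar A(u)=\{z_1(u),\dots,z_d(u)\}$$

with continuous, positively homogeneous $z_i$. Since $\pm u\in\bar A(u)$, connectedness allows us to take $z_1=u$ and $z_2=-u$. Put $z_0=0$.

Near a given point, the values $\ell\cdot z_i$, $0\le i\le d$, are different for generic $\ell$. For $i\geq1$ they are simple roots of $\chi$, so the $z_i$ are analytic by the implicit function theorem. For $u\in G$ near that point, the mass of $\mu_u$ at $z_i(u)$ is

$$w_i(u)=\int\prod_{j\ne i}\frac{\ell\cdot z-\ell\cdot z_j(u)}{\ell\cdot z_i(u)-\ell\cdot z_j(u)}\,d\mu_u(z).$$

The right side is analytic in $u$, because the moments are polynomials. These local expressions agree on the dense set $G$, so they define analytic weights on $\mathbb R^N\setminus\{0\}$. By continuity we obtain a $d$-point formula with moments $M_P$. It is smooth by Proposition 2, and Theorem 2 gives both lower bounds.

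For the upper bounds, take the first formula of Theorem 1. Its symmetrization $\frac12([x,y;F]+[y,x;F])$ is smooth and has the $4N+2$ nodes $\pm u$ and $\pm p_j(\pm4\|u\|)$, $j\ge1$. It suffices to check that these nodes and $0$ are separated.

The first $j$ coordinates of $\pm p_j$ have a common sign and modulus at least $3\|u\|$. The remaining ones have modulus at most $\|u\|$. So two of these nodes with different $j$, or with different common signs, are at distance at least $2\|u\|$. The same holds for their distances to $0$ and $\pm u$. In the remaining case, $p_j(t)$ and $-p_j(-t)$ are at distance exactly $2\|u\|$. Thus both the first formula and its symmetrization satisfy (18). □

The gap of four in the symmetric case arises because, for $N\ge3$, some nodes of (12) coincide for special $u$, although the weights stay bounded.

## 6. An example

Let $P(z)=(e_1\cdot z)^3$ and $c=0$. Forward or central differences with step $\|x-y\|$, corrected by (7), give

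$$[u,-u;P]=4\|u\|^2e_1^T-4u_1u^T+\frac{u_1^3}{\|u\|^2}\,u^T.$$

The last term is homogeneous of degree two and is not a polynomial, so it is not $C^2$ at the origin. By Proposition 2, both implementations of (3) have a nonsmooth iteration function for some polynomial system. By Proposition 1, they nevertheless have order at least three.

With (11), the only nonzero entry of $D$ is $u_1^2-u_1t+t^2$. Averaging over $t=\pm4\|u\|$ and correcting, we get the polynomial

$$[u,-u;P]=\big(u_1^2+16\|u\|^2\big)e_1^T-16u_1u^T.$$

In summary, method (3) can be implemented with function values alone and with an iteration function that is $C^\infty$ near simple zeros of $C^\infty$ systems. Among the formulas of Definition 1, this about doubles the cost of the componentwise formulas, and the counts $2N+2$ and $4N-2$ cannot be lowered. We have not determined the exact symmetric count for the rules of Section 5, nor the cost of a fixed small number of derivatives, such as $C^2$.
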